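# HIGH DIMENSIONAL CORRELATION SCREENING WITH DISCRETE DATA: WHEN IS THE EDGEWORTH CORRECTION VALID?

Claude

*Autonomous unpublished manuscript*

Accurate thresholds for the largest sample correlation rest on an Edgeworth expansion of a single coefficient to order 1/n. The known justifications of this expansion exclude count data. We determine, among all distributions with finite moments, exactly when it holds away from the origin. The data must take at least three values, and the characteristic function ψ₀ of the product of two standardized observations must satisfy 1 − |ψ₀(k)| ≥ exp(−o(k²)). Thus the expansion holds for Poisson data with almost any mean, but not with a rational mean, and never for binary data. Whenever it holds its error is at most n^{−7/6+o(1)}, and the exponent 7/6 is optimal. We also bound the relative error in the tails. For the largest correlation of non-binary data, we deduce that arithmetic obstructions disappear once the dimension is large enough.

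*AMS subject classifications:* Primary 60F05; secondary 62E17.

## 1. Introduction

Large correlation matrices are often computed from counts, genotypes or ordinal scores. Screening such a matrix for dependent pairs requires a threshold, and hence the null distribution of its largest off-diagonal entry. Jiang [10] proved a Gumbel limit. Liu, Lin and Shao [11] gave an approximation with error $O(n^{-1/2}\ln^{5/2}n)$, and Shao and Zhou [13] found optimal moment conditions in ultra-high dimension. None of these results needs smoothness of the data distribution.

Birnbaum and Nadler [7] proposed more accurate thresholds based on Edgeworth expansions. Their expansion of the sample variance (Lemma 3.3) assumes Cramér's condition. Their expansion of the sample correlation (Lemma 4.2) goes one order further, yet assumes only moments. We ask whether the sample correlation can really do without a smoothness condition.

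Under Cramér's condition the expansion follows from Bhattacharya and Ghosh [6], with coefficients computed in [12, 7]. Partial Cramér conditions [3, 4] led to the result of Wei, Hu and Bai [14], which covers one continuous and one discrete variable. These conditions fail when both variables are discrete. The weak Cramér condition of Angst and Poly [1] allows some discrete laws, but no lattice coordinate. For linear statistics with finitely many atoms, Dolgopyat and Fernando [8] found the error for typical parameters. Closest in spirit is the work of Götze and van Zwet [9], who found oscillating terms in the expansion of a self-normalized sum for one particular lattice law.

We give a necessary and sufficient condition. The reason it is so weak is that the sample correlation smooths itself in two ways. Subtracting the sample means damps an oscillation of frequency $k$ by a factor $1/k$. Dividing by the sample standard deviations damps it by $e^{-ck^2x^2}$ at the point $x$, unless the data are binary. The main work is to show that no distribution can undo this second effect at frequencies much below $n^{1/3}$.

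Section 2 states the results. Sections 3 and 4 prove the upper and lower bounds, and the auxiliary statements are proved in the appendix.

## 2. Problem Setup and Main Results

Consider an $n\times p$ matrix of i.i.d. copies of a variable $X$ with mean zero, variance one and all moments $\mu_j=\mathbb E X^j$ finite. We do not try to minimize the number of moments. Let $R_{ij}$ be the Pearson correlation of columns $i$ and $j$, set to zero if one of them is constant. Put
$$T=\sqrt n\,R_{12},\qquad L_n=\max_{i<j}|R_{ij}|.$$
With $\alpha_3=\mu_3^2$ and $\alpha_4=(\mu_4-3)^2-6$, the formal expansion of $\Pr[|T|>x]$ is
$$E_n(x)=2(1-\Phi(x))+\frac{2\phi(x)}n\Big(\frac x2+\frac{\alpha_4}{24}(x^3-3x)+\frac{\alpha_3^2}{72}(x^5-10x^3+15x)\Big).\tag{1}$$
This is Eq. (61) of [7]. The term $x/2$ appears because we use $n$ rather than $n+1$ samples. We study the error
$$\Delta_n(x)=\Pr[|T|>x]-E_n(x).$$

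### 2.1. A Single Correlation Coefficient

Let $Y$ be an independent copy of $X$, and let $\psi_0(k)=\mathbb Ee^{ikXY}$. Two numbers govern the error:
$$v=\mu_4-\mu_3^2-1,\qquad \tau=\limsup_{k\to\infty}\frac1{k^2}\ln\frac1{1-|\psi_0(k)|}\in[0,\infty].$$
Since $v=\min_{a,b}\mathbb E(X^2-aX-b)^2$, it vanishes exactly when $X$ takes two values. If $XY$ is lattice, then $\tau=\infty$.

**Theorem 2.1.** *Let $0<x_0<x_1$ and $I=[x_0,x_1]$.*

*(a) If $vx_0^2>2\tau$, then*
$$\sup_{x\ge x_0}|\Delta_n(x)|\le n^{-\min\{7/6,\ 1/2+vx_0^2/(4\tau)\}+o(1)}=o(1/n).$$

*(b) If $vx_0^2<2\tau$, then*
$$\limsup_{n\to\infty}\frac{\ln\sup_I|\Delta_n|}{\ln n}\ge-\frac12-\frac{vx_0^2}{4\tau}>-1,$$
*and the first inequality is an equality when $v>0$.*

*(c) If $v=0$, then $\limsup_n n\sup_I|\Delta_n|>0$.*

*In particular, $\Delta_n=o(1/n)$ uniformly on compact subsets of $(0,\infty)$ if and only if $X$ takes at least three values and $\tau=0$.*

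For $v>0$ and $0<\tau<\infty$, the expansion is therefore valid to the right of the point $\sqrt{2\tau/v}$ and invalid on every interval to its left. We do not treat the critical point itself. The exponent 7/6 cannot be improved either.

**Theorem 2.2.** *There is a three-valued $X$ with $\tau=0$ such that $\limsup_n n^{7/6}\sup_I|\Delta_n|>0$ for every interval $I$ as above.*

For count data, $\tau$ is determined by the mean and the variance. Write $\langle u\rangle$ for the distance from $u$ to $\mathbb Z$.

**Proposition 2.1.** *Let $X=(B-\lambda)/\sigma$, where $B$ is integer valued with maximal span one. Then*
$$\tau=\frac1{2\pi^2\sigma^4}\limsup_{j\to\infty}\frac1{j^2}\ln\frac1{\langle j\lambda\rangle}.$$

For Poisson data, or binomial data with at least two trials, the expansion thus holds for almost every mean and for every algebraic irrational mean. For a rational mean its error reaches $n^{-1/2+o(1)}$.

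### 2.2. Largest Correlation Coefficient

Thresholds for $L_n$ lie near $x=2\sqrt{\ln p}$, where a relative error bound is needed. The next theorem provides one, and is the source of all our upper bounds.

**Theorem 2.3.** *Let $v>0$, $x_0,K>0$ and $0<\epsilon<1/2$. With $\inf\emptyset=\infty$, define*
$$k_n=\inf\{k\ge n^{-1/4}:\ 1-|\psi_0(k)|\le n^{\epsilon-1}\}.$$
*Then, uniformly for $x_0\le x\le K\sqrt{\ln n}$,*
$$|\Delta_n(x)|\le Cn^{\epsilon}e^{-x^2/2}\Big(n^{-7/6}+n^{-1/2}e^{-vk_n^2x^2/4}\Big).\tag{2}$$

**Theorem 2.4.** *Let $X$ take at least three values, and let $n^{\gamma_1}\le p\le n^{\gamma_2}$ for fixed $\gamma_1,\gamma_2>0$. For every $\epsilon>0$,*
$$\sup_{x\ge1}\Big|\Pr[\sqrt nL_n\le x]-e^{-\binom p2E_n(x)}\Big|\le Cn^\epsilon\Big(n^{-7/6}+p^{-1}+n^{-1/2}p^{-4\pi^2v/h^2}\Big).$$
*Here $h$ is the maximal span of $XY$. The last term is absent if $XY$ is non-lattice.*

**Remark.** No assumption on $\tau$ is made here. For Binomial(2, 1/2) genotypes, $v=1$ and $h=2$. The expansion of a single coefficient fails, but the lattice term for $L_n$ is only $n^{-1/2}p^{-\pi^2}$. For $p\ge n^{7/6}$ the total error is at most $n^{-7/6+o(1)}$, compared with $n^{-1/2+o(1)}$ in [11].

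## 3. Accuracy of the Expansion

### 3.1. Notation and three lemmas

Let $\ell=n^\eta$, where $\eta>0$ is fixed and as small as we wish. Exponents $C$ in $\ell^C$ do not depend on $\eta$. A quantity is *negligible* if it is $O(n^{-m})$ for every $m$. Fix a smooth $\chi:\mathbb R^4\to[0,1]$ that equals 1 on the unit ball and is supported in the ball of radius 2.

Let $Z=(XY,X,Y,X^2-1,Y^2-1)$, with covariance $\Sigma$ and characteristic function $\psi$. Its first coordinate is uncorrelated with the others, and $\Sigma$ is nonsingular when $v>0$. Put
$$W=n^{-1/2}\sum_{i\le n}Z_i=(W_0,V),\qquad V=(W_1,\dots,W_4).$$
By Rosenthal's inequality, $\Pr[|W|>\ell]$ is negligible. The product of the two sample standard deviations is
$$S(V)=\big(1+W_3/\sqrt n-W_1^2/n\big)^{1/2}\big(1+W_4/\sqrt n-W_2^2/n\big)^{1/2}.$$
Hence $W_0=f_T(V)$, where $f_x(V)=W_1W_2/\sqrt n+xS(V)$. Define $\rho$ by
$$\sqrt nf_x(V)=\sqrt n\,x+W_1W_2+\tfrac x2(W_3+W_4)+x\rho(V).\tag{3}$$
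As functions of $V/\sqrt n$, both $\rho/\sqrt n$ and $(\partial_3+\partial_4)\rho$ are analytic and vanish to second order at zero. Indeed, the latter equals $(s_1-s_2)^2/(2s_1s_2)$, where $s_1,s_2$ are the two factors of $S$. So, for $|V|\le3\ell$,
$$\partial^m\rho=O(n^{-1/2}\ell^{2-m})\quad(m\ge0),\qquad(\partial_3+\partial_4)^m\rho=O(n^{-1}\ell^{3-m})\quad(m\ge1),\tag{4}$$
where $\partial^m$ is any partial derivative of order $m$.

For $\theta=(k,a,a',b,b')$ define
$$d(\theta)=\min_\gamma\|e^{i\theta\cdot Z}-e^{i\gamma}\|_2=\sqrt{2(1-|\psi(\theta)|)}.$$
This function is even and subadditive, and $d(\theta)\le C|\theta|$. In the rest of this section $v>0$, so we can fix $k_0\in(0,1)$ such that
$$d(\theta)\ge c|\theta|\quad\text{for }|\theta|\le2k_0.\tag{5}$$

The first two lemmas show that the coefficients $b,b'$ of the squares keep $d$ away from zero even when $k$ is large. They require no arithmetic assumption.

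**Lemma 3.1.** *Along any sequence with $k\ge k_0$, $a,a'\to0$ and $k(|b|+|b'|)\to0$,*
$$d(\theta)^2\ge(v-o(1))(b^2+b'^2).$$

**Lemma 3.2.** *There are $c_1,C_1>0$ with the following property. If $k\ge1$, $|a|,|a'|\le1$, $|b|,|b'|\le c_1/\sqrt k$ and $d(\theta)\le\delta\le c_1/k$, then $|b|+|b'|\le C_1\delta$.*

The third is a standard stationary phase bound.

**Lemma 3.3.** *Let $g$ be supported in the disc $|y|\le2$ of $\mathbb R^2$. Let the real function $\Theta$ be sufficiently close to $y_1y_2$ in $C^5$ on that disc. For all $H\ge0$ and $\xi\in\mathbb R^2$,*
$$\Big|\int g(y)e^{-iH\Theta(y)+i\xi\cdot y}dy\Big|\le\frac{C\|g\|_{C^3}}{1+H}.$$

### 3.2. Proof of Theorem 2.3

We treat $\Pr[T>x]$. For the other tail, replace $Y$ by $-Y$. This only changes signs of arguments of $d$, which does not affect (5) or Lemmas 3.1 and 3.2. Put $t=x/\sqrt n$. Negligible terms remain negligible after multiplication by $e^{x^2/2}$.

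*Step 1: The formal expansion.* Let $\kappa_j(z)$ be the $j$-th cumulant of $z\cdot Z$. Let $Q$ be the signed measure with Laplace transform
$$e^{z^T\Sigma z/2}\Big(1+\frac{\kappa_3(z)}{6\sqrt n}+\frac{\kappa_4(z)}{24n}+\frac{\kappa_3(z)^2}{72n}\Big).$$
Its density is the product of $\phi(W_0)$, a Gaussian density in $V$ and a polynomial. Since $f_x(V)-x=O(\ell^2/\sqrt n)$ for $|V|\le2\ell$, Taylor expansion gives
$$\int_{W_0>f_x(V)}\chi(V/\ell)\,dQ=1-\Phi(x)+\phi(x)\Big(\frac{r_1(x)}{\sqrt n}+\frac{r_2(x)}n+O(\ell^Cn^{-3/2})\Big).\tag{6}$$
The coefficients of the polynomials $r_1,r_2$ are continuous functions of the moments of $X$ on $\{v>0\}$.

When $X$ has a density, [6, Theorem 2] shows that integrating $Q$ in this way yields the formal delta-method expansion of $T$. Its two-sided form is (1), by [12] and [7, Section A.6]. Apply this to the standardized sum of $X$ and an independent $N(0,\delta)$ variable, and let $\delta\to0$. It follows that for our $X$ too, the main terms of the two tails add up to $E_n(x)$.

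*Step 2: Tilting and smoothing.* We use the conjugate measure method, as in [13]. Let $P$ be the law of $W$ restricted to the event $\max_i|X_iY_i|\le n^{1/4}$, whose complement has negligible probability. Define
$$\tilde P=e^{xW_0-x^2/2}P,\qquad\tilde Q=e^{xW_0-x^2/2}Q,\qquad\omega(V)=\chi(V/\ell)e^{-x(f_x(V)-x)}.$$
Then $\partial^m\omega=O(\ell^{-m})$. Let $F_P$ and $F_Q$ be the distribution functions of $W_0-f_x(V)$ under $\omega\tilde P$ and $\omega\tilde Q$. Up to a negligible term, $\Pr[T>x]$ minus the left side of (6) equals
$$e^{-x^2/2}\int_{(0,\infty)}e^{-xu}\,d(F_P-F_Q)(u).$$
In absolute value this is at most $2e^{-x^2/2}\sup|F_P-F_Q|$.

Let $D$ be the Fourier–Stieltjes transform of $F_P-F_Q$. We have $|F_Q'|\le C$ and $|D'|\le Cn$. Apply Esseen's smoothing inequality to $F_P$ and $F_Q+D(0)\Phi$ with cutoff $n^{7/6}$, using the bound on $D'$ for frequencies below $n^{-3}$. This gives
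$$\sup|F_P-F_Q|\le C\ln n\sup_{0\le k\le k_0}|D(k\sqrt n)|+C\int_{k_0}^{n^{2/3}}|D(k\sqrt n)|\frac{dk}k+Cn^{-7/6}.\tag{7}$$

*Step 3: Localization in frequency.* Let $\Psi_P$ and $\Psi_Q$ be the Fourier transforms of $\tilde P$ and $\tilde Q$. For $0\le k\le n^{2/3}$, write
$$\omega(V)e^{-ik\sqrt nf_x(V)}=\int\hat\omega_k(\xi)e^{i\xi\cdot V}d\xi,$$
so that
$$D(k\sqrt n)=\int\hat\omega_k(\xi)\,(\Psi_P-\Psi_Q)(k\sqrt n,\xi)\,d\xi.$$
Rescale $V$ by $\ell$ and apply Lemma 3.3 in $(W_1,W_2)$. By (3) and (4),
$$|\hat\omega_k|\le C\ell^4/(1+k).\tag{8}$$

Again by (4), the $m$-th directional derivative of $\omega e^{-ik(W_1W_2+x\rho)}$ is $O(M^m)$, where:

- $M=(1+k)\ell$ in coordinates 1 and 2;
- $M=1/\ell+kx\ell/\sqrt n$ in coordinates 3 and 4;
- $M=1/\ell$ in the direction $(0,0,1,1)$.

Repeated integration by parts shows that $|\hat\omega_k|$ has negligible integral outside the set $\mathcal B_k$ defined by
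$$|\xi_1|,|\xi_2|\le(1+k)\ell^2,\qquad\max_{j=3,4}\Big|\xi_j+\frac{kx}2\Big|\le\ell^{-1/2}+\frac{k\ell^2}{\sqrt n},\qquad|\xi_3+\xi_4+kx|\le1.\tag{9}$$

*Step 4: Low frequencies.* We have
$$\Psi_P(\sqrt n\theta)=e^{-x^2/2}\Big(\mathbb E\big[e^{tXY+i\theta\cdot Z};\,|XY|\le n^{1/4}\big]\Big)^n.$$
On the indicated event, $e^{tXY}=1+o(1)$ uniformly. A fourth order Taylor expansion gives
$$|\Psi_P-\Psi_Q|(\sqrt n\theta)\le\ell^Cn^{-3/2}\quad\text{for }|\sqrt n\theta|\le\ell^3.$$
In particular $\Psi_P(0)\to1$. For $|\sqrt n\theta|>\ell^3$, $\Psi_Q$ is negligible.

Under any probability measure, $1-|\mathbb Ee^{i\theta\cdot Z}|=\min_\gamma\mathbb E[1-\cos(\theta\cdot Z-\gamma)]$. Comparing the tilted and the original laws through this identity gives, uniformly in $\theta$,
$$|\Psi_P(\sqrt n\theta)|\le2\exp\big(-(1-o(1))\,n\,d(\theta)^2/2\big).\tag{10}$$
If $k\le k_0$ and $\xi\in\mathcal B_k$, then (5) applies to $\theta=(k,\xi/\sqrt n)$. So $\Psi_P$ is also negligible there when $|\sqrt n\theta|>\ell^3$. The first term of (7) is therefore at most $\ell^Cn^{-3/2}$.

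*Step 5: A gap between resonances.* Gaps between large values of a Fourier transform are a familiar tool in lattice point problems [5]. Here the gap comes from Lemma 3.2. Let
$$\Omega=\big\{\theta=(k,\xi/\sqrt n):\ k_0\le k\le n^{2/3},\ \xi\in\mathcal B_k,\ d(\theta)\le\ell/\sqrt n\big\}.$$
By (8) and (10), the integral in (7) is, up to a negligible term, at most
$$C\ell^4n^2\int_\Omega k^{-2}|\Psi_P(\sqrt n\theta)|\,d\theta.\tag{11}$$
By subadditivity and (5), two points of $\Omega$ within distance $k_0$ are within distance $C\ell/\sqrt n$. So $\Omega$ meets each unit cube in volume at most $C\ell^5n^{-5/2}$. Each cube therefore contributes to (11) at most $\ell^Cn^{-1/2}$ times the supremum of $k^{-2}|\Psi_P|$ over its intersection with $\Omega$.

**Claim.** *Suppose that the $a$ coordinates of two points of $\Omega\cup\{0\}$ differ by at most 1, and likewise their $a'$ coordinates. Then the difference of their $k$ coordinates is not in $[\ell^2,n^{1/3}/\ell]$.*

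Suppose otherwise, and let $\theta=(k,a,a',b,b')$ be the difference of the points. Then $d(\theta)\le2\ell/\sqrt n=o(1/k)$. By (9),
$$|b|,|b'|\le kt/2+4\ell^2n^{-1/3}=o(k^{-1/2}),\qquad|b+b'+kt|\le2/\sqrt n.$$
Lemma 3.2 gives $kx\le C\ell$. This contradicts $k\ge\ell^2$ and $x\ge x_0$, and proves the claim.

Points of $\Omega$ with $k\le n^{1/3}$ have $|a|,|a'|\le1$. Comparing them with $0$ shows that every point of $\Omega$ has either $k<\ell^2$ or $k>n^{1/3}/\ell$.

*Step 6: Summation.* Consider first the points with $H\le k\le2H$, where $n^{1/3}/\ell\le H\le n^{2/3}$. Their coordinates $(a,a')$ lie in at most $\ell^C(1+H^2/n)$ unit squares. For each square, the claim confines $k$ to at most $\ell^CHn^{-1/3}$ unit intervals. For each such interval, (9) confines $(b,b')$ to a set of bounded diameter. The contribution to (11) is thus at most
$$\ell^Cn^{-1/2}H^{-2}\Big(1+\frac{H^2}n\Big)\frac H{n^{1/3}}=\ell^Cn^{-5/6}\Big(\frac1H+\frac Hn\Big)\le\ell^{C'}n^{-7/6}.$$
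There are $O(\ln n)$ dyadic values of $H$.

The points with $k<\ell^2$ lie in $C\ell^2$ unit cubes, and each is within $C\ell^4/\sqrt n$ of $(k,0,0,0,0)$. Hence $1-|\psi_0(k)|\le C\ell^8/n$, and so $k\ge k_n$ if $\eta$ is small. Also $b,b'=-(1+o(1))kt/2$ uniformly. By Lemma 3.1 and (10), these points contribute at most
$$\ell^Cn^{-1/2}\exp\big(-(1-o(1))vk_n^2x^2/4\big).$$
Finally, $e^{-(1-o(1))y}\le n^{o(1)}(e^{-y}+n^{-1})$ uniformly in $y\ge0$. Choosing $\eta$ small in terms of $\epsilon$ proves (2). □

### 3.3. Consequences

*Upper bounds in Theorem 2.1.* If $\tau<\tau'<\infty$, then $XY$ is non-lattice and $k_n\to\infty$. Hence $k_n^2\ge(1-\epsilon)(\ln n)/\tau'$ for large $n$. If $\tau=\infty$, use only $k_n\ge0$. Apply (2) with $K=2$. For $x>2\sqrt{\ln n}$, both $E_n(x)$ and, by monotonicity, $\Pr[|T|>x]$ are $O(n^{-2})$. Letting $\epsilon\downarrow0$ and $\tau'\downarrow\tau$ gives (a), and the upper bound in (b) for $v>0$. □

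*Proof of Theorem 2.4.* Take $\epsilon$ small, and put $x_-^2=4\ln p-\epsilon\ln n$ and $x_+^2=4\ln p+4\ln n$. For $x\in[x_-,x_+]$ let
$$A=\Pr[|T|>x],\qquad A_2=\Pr\big[\sqrt n|R_{12}|>x,\ \sqrt n|R_{13}|>x\big].$$
Coefficients with disjoint index pairs are independent, so the Chen–Stein bound [2, Theorem 1] gives
$$\big|\Pr[\sqrt nL_n\le x]-e^{-\binom p2A}\big|\le p^3(A^2+A_2).$$

Outside an event of negligible probability, the event defining $A_2$ forces one of the two sums $n^{-1/2}\sum_iX_{i1}(X_{i2}\pm X_{i3})$ to exceed $2x-n^{-1/4}$ in absolute value. The summands have variance 2. Truncation at $n^{1/4}$ and Bernstein's inequality give
$$A_2\le Ce^{-(1-o(1))x^2}\le Cn^{2\epsilon}p^{-4}.$$
By (2), $A^2$ obeys the same bound.

We have $k_n\to2\pi/h$ in the lattice case and $k_n\to\infty$ otherwise. Hence (2) bounds $\binom p2|A-E_n(x)|$ as required, with $C\epsilon$ in place of $\epsilon$.

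For $1\le x\le x_-$ we have $\binom p2E_n(x)\ge n^{\epsilon/3}$, and for $x\ge x_+$ we have $\binom p2|E_n(x)|\le Cn^{-2}$. Monotonicity of the distribution function of $L_n$ covers these two ranges. □

## 4. Failure of the Expansion

We detect the error with an oscillating test function. Let $k\ge1$, let $w$ be supported in $I$ with $|w^{(m)}|\le C_mk^m$, and put
$$J=\mathbb E\big[w(|T|)e^{ik\sqrt n|T|}\big]=\int\big(w(y)e^{ik\sqrt ny}\big)'\Pr[|T|>y]\,dy.$$
The contribution of $E_n$ to this integral is negligible, by repeated integration by parts. So, up to a negligible term,
$$|J|\le\big(k\sqrt n\|w\|_1+\|w'\|_1\big)\sup_I|\Delta_n|.\tag{12}$$

For $G\sim N(0,\Sigma)$ and real parameters $\nu,y_*$, define
$$\Gamma(y)=\mathbb E\exp\Big(-ik\Big[G_1G_2-\nu(G_1+G_2)+\frac{y-y_*}2(G_3+G_4)\Big]\Big).$$
The variables $G_3-\mu_3G_1$ and $G_4-\mu_3G_2$ are independent $N(0,v)$, and independent of $(G_1,G_2)$. Integrating them out and rotating $(G_1,G_2)$ by $\pi/4$ gives
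$$\Gamma(y)=\frac1{\sqrt{1+k^2}}\exp\Big(-\frac{vk^2(y-y_*)^2}4-\frac{k^2\big(\mu_3(y-y_*)/2-\nu\big)^2}{1+ik}\Big).\tag{13}$$
Its argument is
$$\vartheta(y)=\frac{k^3}{1+k^2}\big(\mu_3(y-y_*)/2-\nu\big)^2.$$

### 4.1. Nearly lattice products: proof of Theorem 2.1(b)

Choose $vx_0^2/2<\tau_1<\tau_2<\tau$, and a sequence $k\to\infty$ with $1-|\psi_0(k)|\le e^{-\tau_2k^2}$. Let $n$ be either $\lceil e^{\tau_1k^2}\rceil$ or twice that number. Put $\beta_0=vx_0^2/(4\tau_1)<1/2$. Take $\beta>0$ with $\beta_0+2\beta\le1/2$ and $1+4\beta\le\tau_2/\tau_1$.

Modulo $2\pi$, we can write $kXY=\gamma+\zeta$, where the constant $\gamma$ depends only on $k$, $\mathbb E\zeta=0$ and $\mathbb E\zeta^2\le Cn^{-1-4\beta}$. For any real random variable $U$,
$$|\mathbb Ee^{iU}(e^{i\zeta}-1)|\le\|U\|_2\|\zeta\|_2+\|\zeta\|_2^2.$$
Taking $U=\xi\cdot Z/\sqrt n$ gives, for $\xi\in\mathbb R^5$ with $|\xi|\le\ell^3$,
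$$\mathbb Ee^{ik\sqrt nW_0+i\xi\cdot W}=e^{in\gamma}e^{-\xi^T\Sigma\xi/2}\big(1+O(\ell^Cn^{-2\beta})\big).\tag{14}$$

Since $k=O(\sqrt{\ln n})$, (3) and (4) show that $\mathbb E[w(T)e^{ik\sqrt nT}]$ equals $\mathbb E[e^{ik\sqrt nW_0}g(W)]+O(\ell^Cn^{-1/2})$, where
$$g(W)=\chi(V/\ell)\,w(W_0)\,e^{-ik[W_1W_2+W_0(W_3+W_4)/2]}.$$
As in Step 3, $|\hat g|\le\ell^C$, and $|\hat g|$ has negligible integral outside the set
$$|\xi|\le\ell^3,\qquad|\xi_3|,|\xi_4|\ge kx_0/2-\ell^{-1/2}.$$
On this set $e^{-\xi^T\Sigma\xi/2}\le e^{-v(\xi_3^2+\xi_4^2)/2}\le Cn^{-\beta_0}$. Fourier inversion and (14) therefore give, with $\nu=y_*=0$,
$$\mathbb E[w(T)e^{ik\sqrt nT}]=e^{in\gamma}\int w\phi\Gamma+O(\ell^Cn^{-\beta_0-2\beta}).$$
Apply the same argument to $\overline{w(-y)}$, conjugate, and add. As $\Gamma$ is even,
$$J=2\int w\phi|\Gamma|\cos(n\gamma+\vartheta)+O(\ell^Cn^{-\beta_0-2\beta}).$$

Fix a nonzero smooth $w_0\ge0$, supported in the part of $I$ where $vy^2/(4\tau_1)\le\beta_0+\beta$. Take $w=w_0\cos(n\gamma+\vartheta)$. Then $\int w_0\cos^2(n\gamma+\vartheta)\ge c$ for at least one of our two choices of $n$. If $\mu_3\ne0$, this holds because $\vartheta$ varies rapidly. If $\mu_3=0$, it holds because $\max(|\cos u|,|\cos2u|)\ge1/2$.

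Thus $|J|\ge ck^{-1}n^{-\beta_0-\beta}$ when $\eta$ is small, and (12) yields
$$\sup_I|\Delta_n|\ge ck^{-2}n^{-1/2-\beta_0-\beta}.$$
Let $\beta\downarrow0$ and $\tau_1\uparrow\tau$. □

### 4.2. Two-valued data: proof of Theorem 2.1(c)

The remaining lower bounds use much higher frequencies, through the following lemma.

**Lemma 4.1.** *Let $1\le k\le Cn^{1/3}$, and let $\nu,y_*$ be bounded. Suppose that, almost surely,*
$$kXY\equiv\gamma+\frac k{\sqrt n}\Big[\nu(X+Y)+\frac{y_*}2(X^2+Y^2-2)\Big]\pmod{2\pi}.\tag{15}$$
*Then, up to a negligible term,*
$$J=\int w(y)\phi(y)\Big[e^{in\gamma}\Gamma(y)+e^{-in\gamma}\overline{\Gamma(-y)}\Big]dy+O\big(n^{-2/5}\|w\|_1\big).$$
*This holds for each fixed law, and uniformly over uniformly bounded laws with $v$ bounded away from zero.*

Let $X=(B-\lambda)/\sigma$, where $B$ is Bernoulli($\lambda$). If $\lambda$ is rational, then $\tau=\infty$ and (b) applies. Otherwise $\mu_3\ne0$, and Dirichlet's theorem gives infinitely many $j$ with $j\lambda\in\mathbb Z+\delta_j$ and $|\delta_j|<1/j$. Take $n=j^4$ and $k=2\pi j\sigma^2$. Then (15) holds with $y_*=0$ and $\nu=-j\delta_j/\sigma$.

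Let $w=w_0e^{-in\gamma-i\vartheta}$, where $w_0\ge0$ is a fixed nonzero smooth function supported in $I$. The first term in Lemma 4.1 is $\int w_0\phi|\Gamma|\ge c/k$. In the second term the amplitude is $O(1/k)$ in $C^1$, and the phase is a constant minus
$$\frac{k^3\mu_3^2y^2}{2(1+k^2)}.$$
That term is therefore $O(k^{-2})$. So $|J|\ge c/k$, and (12) gives $\sup_I|\Delta_n|\ge c/(k^2\sqrt n)\ge c'/n$. □

### 4.3. Three-valued data: proof of Theorem 2.2

Let $q_l=2^{l!}$ and $\alpha=\sum_{l\ge1}1/q_l$. The partial sums are $\alpha^{(l)}=r_l/q_l$ with $r_l$ odd. Start from $\lambda_2=1/2$. For $l\ge3$, choose an integer $j_l$ such that
$$j_lr_l\equiv1\pmod{q_l},\qquad\lambda_l=j_l/q_l^2,\qquad|\lambda_l-\lambda_{l-1}|\le1/q_l.$$
Let $\lambda=\lim\lambda_l$. Let $B$ take the values $0,\alpha,1$, with $\Pr[B=\alpha]=1/3$ and mean $\lambda$, and let $X$ be its standardization. Define $B_l$ in the same way from $(\alpha^{(l)},\lambda_l)$. Each of these two parameters is within $2/q_{l+1}$ of its limit.

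*We first check that $\tau=0$.* Let $\delta=d(k,0,0,0,0)$ and $k'=k/(2\pi\operatorname{Var}B)$. The values of $kXY$ at the nine pairs of atoms agree modulo $2\pi$ up to $O(\delta)$. Taking differences in both variables gives $\langle k'\rangle,\langle k'\alpha\rangle\le C\delta$. Hence $\langle j\alpha\rangle\le C\delta$ for the integer $j$ nearest to $k'$. If $q_{l-1}\le j<q_l$ and $j$ is large, then
$$\langle j\alpha\rangle\ge\frac1{q_l}-\frac{2j}{q_{l+1}}\ge\frac1{2j^l}\ge e^{-C\ln^2j}.$$
Thus $\tau=0$.

*Next we find a resonance for $B_l$.* Write $q=q_l$, $\sigma^2=\operatorname{Var}B_l$ and $u=\alpha^{(l)}(1-\alpha^{(l)})$, and take $k=2\pi q^2\sigma^2$. For two copies of $B_l$, the product $q^2B_lB_l'$ is an integer. Moreover,
$$-j_lB_l\equiv-\frac1q\mathbf 1\{B_l=\alpha^{(l)}\}=\frac{B_l(B_l-1)}{qu}\pmod1.$$
So the standardization of $B_l$ satisfies (15) with
$$y_*=\frac{2\sqrt n}{q^3u},\qquad\nu=\frac{(2\lambda_l-1)y_*}{2\sigma}.$$
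Choose $n=n_l$ so that $y_*$ tends to the midpoint of $I$. Then $n\asymp q^6$ and $k\asymp n^{1/3}$.

Take $w(y)=w_0(k(y-y_*))$, where $w_0\ge0$ is a fixed nonzero smooth function. Make its support so close to zero that $\vartheta$ varies by less than 1 on the support of $w$. There, by (13), $|\Gamma(y)|\ge c/k$ and $\Gamma(-y)$ is negligible. Lemma 4.1 gives $|J|\ge ck^{-2}$ for $B_l$.

*Finally we pass from $B_l$ to $B$.* Along $n_l$, the quantity $1/q_{l+1}=q^{-l-1}$ is negligible. So the two samples can be coupled to take corresponding atoms, outside an event of negligible probability. A nonconstant column has sample variance at least $c/n$, so $T$ is $n^C$-Lipschitz in the position of the middle atom. Hence $J$ changes negligibly, and (12) gives
$$\sup_I|\Delta_n|\ge ck^{-2}n^{-1/2}\ge c'n^{-7/6}.\qquad\square$$

## APPENDIX A: PROOFS

Given $\theta$, take a minimizing $\gamma$ in the definition of $d(\theta)$ and write
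$$\theta\cdot Z(x,y)=\gamma+2\pi N(x,y)+\zeta(x,y),\qquad N\in\mathbb Z,\quad|\zeta|\le\pi.\tag{16}$$
Then $\|2\sin(\zeta/2)\|_2=d(\theta)$ and $\|\zeta\|_2\le\pi d(\theta)/2$.

### A.1. Proof of Lemma 3.1

Let $r=(b^2+b'^2)^{1/2}$, which we may assume positive. Note that $r\to0$. It suffices to consider a subsequence along which $d/r$ has a finite limit, $(b,b')/r\to(\hat b,\hat b')$, and $\zeta/r$ converges weakly in $L^2$ to some $g$.

An $L^2$-bounded sequence that tends to zero in probability also tends to zero weakly. So $2\sin(\zeta/2)/r$ has weak limit $g$ too, and $\|g\|_2\le\lim d/r$. We show that $\|g\|_2^2\ge v$.

Take independent copies $X_0,X_1,X_2,Y,Y'$ of $X$. For functions $F,F'$, let $[F,F']$ be the determinant with rows $(1,F(X_i),F'(X_i))$, $i=0,1,2$. Put $F_y(x)=bx^2-\zeta(x,y)$. By (16), $2\pi N(x,y)$ equals $(ky+a)x+F_y(x)$ plus a function of $y$. Therefore
$$4\pi^2[N(\cdot,Y),N(\cdot,Y')]=(kY+a)[x,F_{Y'}]-(kY'+a)[x,F_Y]+[F_Y,F_{Y'}].$$
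The left side lies in $4\pi^2\mathbb Z$, and the right side is $O_P(kr)=o_P(1)$. So both vanish with probability tending to one. Dividing by $kr$ gives
$$Y[x,F_{Y'}/r]-Y'[x,F_Y/r]\to0\quad\text{in probability}.$$

By independence, this expression is the image of $F/r$ under a bounded linear map between $L^2$ spaces. It therefore vanishes at the weak limit $\hat bx^2-g(x,y)$. Average over $Y'$ and use $\mathbb EY'=0$. With $g_1(x)=\mathbb Eg(x,Y)$, we get $[x,\hat bx^2-g_1]=0$ almost surely.

Thus $g_1-\hat bx^2$ is almost surely affine, and $\operatorname{Var}g_1(X)\ge v\hat b^2$. In the same way, $g_2(y)=\mathbb Eg(X,y)$ satisfies $\operatorname{Var}g_2(Y)\ge v\hat b'^2$. The centered versions of $g_1$ and $g_2$ are projections of $g$ onto orthogonal subspaces. Hence $\|g\|_2^2\ge v(\hat b^2+\hat b'^2)=v$. □

### A.2. Proof of Lemma 3.2

Fix three disjoint compact intervals $I_0,I_1,I_2$ of positive probability. By averaging, there are points $x_i,y_i\in I_i$ such that all eighteen values $\zeta(x_i,y_j)$ and $\zeta(y_j,x_i)$ are $O(\delta)$. For $i=1,2$, put $u_i=x_i-x_0$ and $u_i'=y_i-y_0$. The numbers $|u_1|,|u_2|,|u_1-u_2|$ and their primed versions are all of order one.

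Taking differences of (16) in both variables gives
$$ku_iu_j'=2\pi M_{ij}+O(\delta)$$
for a $2\times2$ integer matrix $M$. The left side has rank one, so $\det M=O(k\delta)$. For small $c_1$ it follows that $\det M=0$, while no entry of $M$ vanishes.

Hence $M_{ij}=m_im_j'$ for integer vectors $m,m'$ with $|m||m'|\le Ck$. Exchanging the two triples if necessary, we may assume $|m|\le C\sqrt k$. The last display also gives
$$m_2u_1-m_1u_2=O(|m|\delta/k).\tag{17}$$
Consequently $|m_1|\asymp|m|$, and the number
$$U=m_2u_1^2-m_1u_2^2=m_1u_2(u_1-u_2)+O(|m|\delta/k)$$
satisfies $|U|\asymp|m|$.

Comparing (16) at $(x_i,y_0)$ and at $(x_0,y_0)$ gives
$$(ky_0+a+2bx_0)u_i+bu_i^2\in2\pi\mathbb Z+O(\delta),\qquad i=1,2.$$
Combine these relations with coefficients $m_2$ and $-m_1$. By (17), $bU\in2\pi\mathbb Z+O(|m|\delta)$. Both $|bU|$ and $|m|\delta$ are $O(c_1)$, so the integer is zero and $|b|\le C\delta$. Using the points $(y_0,x_i)$ instead gives $|b'|\le C\delta$. □

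### A.3. Proof of Lemma 3.3

The squared modulus of the integral is at most
$$\int\Big|\int g(y+u)\overline{g(y)}\,e^{-iH(\Theta(y+u)-\Theta(y))}dy\Big|\,du.$$
The inner phase has gradient of length at least $H|u|/2$, and its derivatives of orders two to four are $O(H|u|)$. Three integrations by parts bound the inner integral by $C\|g\|_{C^3}^2(1+H|u|)^{-3}$. Integrating over $|u|\le4$ proves the lemma. □

### A.4. Proof of Lemma 4.1

By (3) and (15), $\mathbb E[w(T)e^{ik\sqrt nT}]$ differs negligibly from $e^{in\gamma}\mathbb Eg(W)$, where
$$g=\chi(V/\ell)\,w(T)\exp\Big(-ik\Big[W_1W_2-\nu(W_1+W_2)+\frac{T-y_*}2(W_3+W_4)+T\rho(V)\Big]\Big)$$
and $T$ is regarded as a function of $W$. If $v=0$, then $W_3=\mu_3W_1$ and $W_4=\mu_3W_2$. In that case we work with the nondegenerate vector $(W_0,W_1,W_2)$ throughout.

We have $\partial^mg=O((k\ell)^m)$ and $\|g\|_1\le C\ell^4\|w\|_1$. So $|\hat g|$ has negligible integral outside the ball $|\xi|\le k\ell^2=o(\sqrt n)$. On this ball, Taylor expansion gives
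$$\big|\psi(\xi/\sqrt n)^n-e^{-\xi^T\Sigma\xi/2}\big|\le Cn^{-1/2}|\xi|^3e^{-c|\xi|^2}.$$
Replacing $W$ by $G$ therefore costs $O(\ell^4n^{-1/2}\|w\|_1)$ plus a negligible term.

In $\mathbb Eg(G)$, substitute $G_0=f_y(V)$, with Jacobian $S(V)$. By (4), the function
$$\phi(f_y(V))S(V)e^{-iky\rho(V)}-\phi(y)$$
is $O(k\ell^Cn^{-1/2})$ in $C^3$ on $|V|\le2\ell$. Lemma 3.3, applied in the first two coordinates of $V$, gains a factor $1/k$. So this difference contributes $O(\ell^Cn^{-1/2}\|w\|_1)$. After removing the cutoff, what remains is $\int w\phi\Gamma$.

Apply the same argument to $\overline{w(-y)}$, conjugate, and add. Taking $\eta$ small completes the proof. The constants depend only on moment bounds and on a lower bound for the covariance matrix used, which gives the stated uniformity. □

### A.5. Proof of Proposition 2.1

Put $k=2\pi\sigma^2k'$ and $\delta=d(k,0,0,0,0)$. Then $kXY=2\pi k'(B-\lambda)(B'-\lambda)$, where $B'$ is an independent copy of $B$. If $k'=j$ is an integer, reduction modulo $2\pi$ gives $\delta\le C\langle j\lambda\rangle$.

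Conversely, fix finitely many atoms of $B$ whose differences generate $\mathbb Z$, and let $b_0$ be one of them. In (16), $\zeta=O(\delta)$ at all pairs of these atoms. Integer combinations of differences in both variables give $\langle k'\rangle\le C\delta$. Differences in one variable give $\langle k'(b_0-\lambda)\rangle\le C\delta$. Hence $\langle j\lambda\rangle\le C\delta$ for the integer $j$ nearest to $k'$. Since $1-|\psi_0(k)|=\delta^2/2$, the formula follows. □
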